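# Unbiased Temporal-Difference Value Estimation by Matching Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference algorithms that maximize over noisy value estimates tend to overestimate the optimal value. For two actions whose estimated advantage is Gaussian, Fox (2019) found an inverse-temperature at which a softmax update has no bias, and proved this by transforming a Gaussian integral until its integrand is odd. In this paper, we give a simpler proof of the same theorem, consisting of one comparison of odds. Given the gap between the two estimates, the odds that the larger one belongs to the optimal action equal the odds that the softmax selects it. The comparison also explains where the formula for the inverse-temperature comes from.

## 1 Introduction

Temporal-difference (TD) methods in reinforcement learning [1] build each new value estimate from earlier ones. Q-learning [2] uses the largest estimate in the next state. Since an estimate can be largest by luck, this update is too high on average.

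Among the remedies are keeping a second estimator [3] and softening the maximum [4]. Fox et al. [4] showed by continuity that some inverse-temperature $\beta$ makes their soft update unbiased. Fox [5] then found such a $\beta$ explicitly for the softmax over two actions with a Gaussian advantage estimate. Liang et al. [6] treat more actions by computing a temperature numerically. An identity equivalent to Fox's theorem also appears in the analysis of the EM algorithm by Daskalakis et al. [7].

In this work, we prove the main result of [5], its Proposition 1, under the original hypotheses, and recover its consequence for the Bellman operator. The proof computes one ratio of densities and applies the law of total expectation.

The ingredients are standard. The odds of a Gaussian's sign given its magnitude are familiar from the symmetry of log-likelihood ratios in coding theory [8, Ch. 4], and from treating the sign of a folded normal variable as missing data [9, 10]. Choosing a temperature so that Boltzmann weights become conditional probabilities is the idea of the Nishimori temperature [11]. Our contribution is to apply these ideas to the *ranked* estimates, for which the theorem becomes immediate.

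## 2 Preliminaries

We consider two actions $a\in\{0,1\}$, with random value estimates $Q(0)$ and $Q(1)$ that have finite means and may be dependent. An action is *optimal* if it maximizes $\mathbb{E}[Q(a)]$. The softmax expectation at inverse-temperature $\beta$ is the weighted average

$$\operatorname*{softmax}_a(Q;\beta)\stackrel{\text{def}}{=}\frac{e^{\beta Q(0)}Q(0)+e^{\beta Q(1)}Q(1)}{e^{\beta Q(0)}+e^{\beta Q(1)}}.$$

If a random variable $X$ has a positive density $f$, then its magnitude and sign have joint density $(g,\pm)\mapsto f(\pm g)$ for $g>0$. By the definition of conditional probability, the odds of $X=g$ against $X=-g$, given $|X|=g$, are thus $f(g)/f(-g)$.

## 3 Why Match Odds

An oracle that knew an optimal action $a^*$ could report $Q(a^*)$, which is unbiased for the optimal value by definition. The oracle sometimes reports the smaller of the two estimates, because noise sometimes ranks the actions incorrectly. The hard maximum never does, and this is the source of its bias.

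The softmax cannot tell when the ranking is wrong, but it does not need to. Taking the smaller estimate lowers the report by the gap between the two, whichever action that estimate belongs to. It is therefore enough that, for each size of the gap, the softmax takes the smaller estimate *as often* as the oracle does.

## 4 Unbiased Value Estimation

### 4.1 Single-step unbiased estimation

**Proposition 1** (Fox [5]). *Suppose that $Q(0)-Q(1)\sim\mathcal{N}(\mu_A,\sigma_A^2)$ with $\sigma_A>0$, and set $\beta=2|\mu_A|/\sigma_A^2$. Then*

$$\mathbb{E}\big[\operatorname*{softmax}_a(Q;\beta)\big]=\max_a\mathbb{E}[Q(a)].$$

*Proof.* Let $M$ be the larger estimate, $M-G$ the smaller, and $a^*$ an optimal action. The advantage $Q(a^*)-Q(1-a^*)$ equals $\pm G$ and has the density $f$ of $\mathcal{N}(|\mu_A|,\sigma_A^2)$. Given $G$, the odds that $Q(a^*)$ is $M$ rather than $M-G$ are therefore

$$\frac{f(G)}{f(-G)}=\exp\left(\frac{(G+|\mu_A|)^2-(G-|\mu_A|)^2}{2\sigma_A^2}\right)=e^{\beta G}.\tag{1}$$

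The softmax weights $M$ and $M-G$ in this same ratio, so

$$\mathbb{E}[Q(a^*)]=\mathbb{E}\left[M-\frac{G}{1+e^{\beta G}}\right]=\mathbb{E}\big[\operatorname*{softmax}_a(Q;\beta)\big].\tag{2}$$

□

The first equality in (2) is the law of total expectation, applied to the shortfall $M-Q(a^*)$. Given $G$, this shortfall equals $G$ with probability $1/(1+e^{\beta G})$, and $0$ otherwise. We never condition on $M$, so the estimates need not be independent, jointly Gaussian, or of equal variance. The case $\mu_A=0$ is included, with either action as $a^*$. The finite means and the positive variance are implicit in [5], where they are needed to define the optimal value and $\beta$.

The proof also derives the inverse-temperature. The oracle's log-odds are $2|\mu_A|G/\sigma_A^2$ and those of the softmax are $\beta G$. Both are proportional to the gap, so a single $\beta$ matches them for all gaps at once.

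### 4.2 Entropy-regularized Bellman operator

Now consider a binary-action Markov Decision Process with transition distribution $p$, reward $r$, discount $\gamma$, and optimal value function $Q^*$. The entropy-regularized Bellman operator of [5] is

$$\mathcal{B}[Q](s,a)=\mathbb{E}[r|s,a]+\gamma\,\mathbb{E}_{s'|s,a\sim p}\big[\operatorname*{softmax}_{a'}(Q(s',\cdot);\beta(s'))\big].$$

As in [5], we exchange the expectations over $Q$ and $s'$. This is valid whenever $\mathbb{E}_{s'}\mathbb{E}_Q|Q(s',a')|<\infty$ for both actions $a'$, and in particular for any finite state space.

**Corollary 2** (Fox [5, Corollary 3]). *Suppose that $\mathbb{E}[Q]=Q^*$, and that $Q(s,\cdot)$ and $\beta(s)$ satisfy the hypotheses of Proposition 1 in every state $s$. Then $\mathbb{E}[\mathcal{B}[Q]]=Q^*$.*

*Proof.* Applying Proposition 1 in each next state, and then the Bellman optimality equation, gives

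$$\mathbb{E}_Q[\mathcal{B}[Q](s,a)]=\mathbb{E}[r|s,a]+\gamma\,\mathbb{E}_{s'|s,a\sim p}\big[\max_{a'}Q^*(s',a')\big]=Q^*(s,a).\qquad\square$$

This deduction is the same as in [5].

### 4.3 Comparison with earlier proofs

The proof in [5] works with the signed advantage $A=Q(0)-Q(1)$. It expresses the bias through a fraction in $A$, rescales the fraction to make its denominator even, and writes its expectation as a Gaussian integral. It then expands the square in the exponent, cancels the cross term against the rescaled numerator, and observes that the remaining integrand is odd.

Both that proof and ours rest on how the Gaussian density changes under reflection, and the expansion of the square survives as (1). Ranking the estimates removes the need for the rescaling, the explicit integral, and the cancellation between its two halves. The oracle and the softmax are instead seen to have the same mean shortfall at every gap.

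A second route starts from the identity

$$\operatorname*{softmax}_a(Q;\beta)=\tfrac12\big(Q(0)+Q(1)\big)+\tfrac12A\tanh\big(\tfrac12\beta A\big),$$

which turns Proposition 1 into $\mathbb{E}[A\tanh(\mu_AA/\sigma_A^2)]=\mu_A$. In [7, Section 2], this equation says that the true mean is a fixed point of EM for a balanced mixture of two Gaussians. It is reached by writing the EM update as a ratio of expectations under the mixture, symmetrizing both, and simplifying the densities. The equation is also the population form of the folded normal likelihood equation [10, Eq. (42)], so it can be proved by differentiating that density under the integral sign. The proof in Section 4.1 needs no auxiliary model, hyperbolic identity, or differentiation.

## 5 Example

The Gaussian assumption enters only through (1), so (2) holds for any estimates whose conditional odds are $e^{\beta G}$. We illustrate this in a discrete case that can be checked by hand.

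Let $Q(a)=N_a/n$, where $N_0$ and $N_1$ are independent counts of successes in $n$ trials, with success probabilities $1>p_0\geqslant p_1>0$. Write $q_a=1-p_a$. For $0\leqslant j<i\leqslant n$,

$$\frac{\Pr(N_0=i,\ N_1=j)}{\Pr(N_0=j,\ N_1=i)}=\left(\frac{p_0q_1}{p_1q_0}\right)^{i-j}.$$

This ratio depends only on the gap $G=(i-j)/n$. Given any positive gap, the odds that the optimal action has the larger estimate are therefore $e^{\beta G}$, where

$$\beta=n\log\frac{p_0q_1}{p_1q_0}.$$

Ties contribute no shortfall, so (2) shows that the softmax is exactly unbiased for every $n$. For instance, when $n=1$ its mean is

$$p_0p_1+(p_0q_1+p_1q_0)\,\frac{p_0q_1}{p_0q_1+p_1q_0}=p_0.$$

## 6 Conclusion

We proved Fox's theorem by comparing the softmax with an oracle that knows the optimal action. At $\beta=2|\mu_A|/\sigma_A^2$, the two take the smaller estimate equally often at every gap, and so they have the same mean. As in [5], this inverse-temperature depends on the true distribution of the estimates, and the result does not address the error introduced by estimating it from data.
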